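\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\oF}{\overline{F}}
\newcommand{\tm}{\widetilde{m}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf A Criterion of Convergence for the Availability Factor when the Mean Cycle Length is Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the availability factor of a binary-state system to have a limit, when the working and repair times are positive and independent and at least one of them has infinite mean. No regular variation or smoothness is assumed, and the condition comes with a computable error bound. It follows from a key renewal theorem for monotone functions which holds, in necessary and sufficient form, for every distribution on $(0,\infty)$ with infinite mean. The criterion extends to finite irreducible semi-Markov processes.
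\end{abstract}

\section{Introduction}

A repairable system alternates between periods of work and periods of repair, all of them independent. A working period is distributed as a random variable $\xi$ with distribution function $F_1$, and a repair period as a random variable $\eta$ with distribution function $F_2$. The availability factor $A(t)$ is the probability of finding the system at work at time $t$.

When the cycle length $\xi+\eta$ is non-arithmetic and has a finite mean, Smith's key renewal theorem \cite{Sm54,Sm55} gives
\begin{equation}\label{classic}
\lim_{t\to\infty}A(t)=\frac{\EE\,\xi}{\EE\,\xi+\EE\,\eta}\;.
\end{equation}
Veretennikov and Zverkina \cite{VZ} made this convergence quantitative for heavy tails. They assume that the failure intensity lies between $K_1/(1+s)$ and a constant, and that $1-F_2(s)\le(1+s)^{-K_2}$, where $K_1,K_2>3$. They obtain an explicit polynomial bound without any smoothness of $F_2$. Their method, developed further in \cite{Zv,KZ}, couples the system with its stationary version.

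For still heavier tails there is no stationary version, and the right side of (\ref{classic}) may read $\infty/\infty$. One must then ask first whether $A(t)$ converges at all. The results known to us in this case rely on regular tails. Key renewal theorems for regularly varying tails were obtained by Erickson \cite{Er70} and, for monotone regularly varying integrands and tail index in $(1/2,1]$, by Anderson and Athreya \cite{AA}. Mitov and Yanev \cite{MY} treated alternating regenerative processes with both tail indices in $(1/2,1]$. Caravenna and Doney \cite{CD} found the exact condition for the strong renewal theorem under regular variation. Slowly varying and semistable tails are studied in \cite{AB} and \cite{KT}. Rates at which the initial state is forgotten are given in \cite{CK}, but forgetting does not imply that a limit exists.

Our goal is to answer the question for arbitrary $F_1$ and $F_2$ on $(0,\infty)$ with $\EE\,\xi+\EE\,\eta=\infty$. Write $\oF_j=1-F_j$. We prove that $A(t)\to A$ if and only if
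\[
\int_s^{s+x}\big((1-A)\oF_1(r)-A\oF_2(r)\big)\dd r=o\left(\int_0^x\big(\oF_1(r)+\oF_2(r)\big)\dd r\right)
\]
as $s\to\infty$, uniformly in $x>0$. We also show what remains of (\ref{classic}) when the means are truncated at $t$. The truncated ratio always decides whether $A(t)$ tends to $0$ or $1$, and whether it stays away from these values. If the failure intensity is at least $K/(1+s)$ for some $K>0$, it also decides whether $A(t)$ converges, whatever the repair distribution. In general it does not.

For general distributions the renewal measure has no simple local asymptotics. The proof instead approximates the renewal function by a polygon whose number of sides does not depend on the distribution.

Section 2 fixes the assumptions and notations, Section 3 states the results, and Section 4 proves them.

\section{Assumptions and notations}

\subsection{Assumptions}
The variables $\xi$ and $\eta$ take values in $(0,\infty)$, and
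\begin{equation}\label{inf}
\EE\,\xi+\EE\,\eta=\infty\;.
\end{equation}
Their distributions may be discrete, singular or arithmetic. At time $0$ the system may be in either state. The remainder of the current period is any finite random variable independent of the later periods. We denote by $\tau\ge0$ the first moment at which a working period begins. The system is \emph{new} if $\tau=0$.

\subsection{Notations}

\noindent\textbf{1.} Put $m_j(x)=\int_0^x\oF_j(s)\dd s$, $\;\tm=m_1+m_2$, and
\[
\rho(t)=\frac{m_1(t)}{\tm(t)}=\frac{\EE(\xi\wedge t)}{\EE(\xi\wedge t)+\EE(\eta\wedge t)}\;.
\]
For $A\in[0,1]$ put
\[
\Delta_A(T)=\sup_{s\ge T,\;x>0}\;\frac1{\tm(x)}\left|\int_s^{s+x}\big((1-A)\oF_1(r)-A\oF_2(r)\big)\dd r\right|.
\]

\noindent\textbf{2.} Let $\theta$ have a distribution $F$ on $(0,\infty)$, and let $\oF=1-F$. For our system $\theta=\xi+\eta$, but in Theorem \ref{T2} and in the lemmas $F$ is arbitrary. Let $S_n$ be the random walk with steps distributed as $\theta$ and $S_0=0$. Its renewal measure is $U=\sum_{n\ge0}F^{*n}$. We write $U(x)=U([0,x])$ and $U*f(t)=\int_{[0,t]}f(t-s)\,U(\mathrm{d}s)$.

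\medskip
\noindent\textbf{3.} Put
\[
m(x)=\EE(\theta\wedge x),\qquad \mu(x)=\EE[\theta;\,\theta\le x],\qquad \ell(x)=\frac{x}{m(x)},\quad \ell(0)=1,
\]
\[
\kappa(x)=\ell(x)\oF(x),\qquad J(x)=\EE\,\ell(\theta\wedge x).
\]

\noindent\textbf{4.} Let $\mathscr H$ be the class of nonincreasing right continuous functions $h:[0,\infty)\to[0,\infty)$. For $h\in\mathscr H$ and a locally integrable $g$ put
\[
H(x)=\int_0^xh(s)\dd s,\qquad \|h\|=\sup_{x>0}\frac{H(x)}{m(x)},\qquad
\delta_g(T)=\sup_{s\ge T,\;x>0}\frac1{m(x)}\left|\int_s^{s+x}g(r)\dd r\right|.
\]

\section{Main results}

\begin{theorem}\label{T1}
Under the assumptions of Subsection 2.1, the following hold for every initial state and every $A\in[0,1]$.
\begin{enumerate}
\item[(a)] $A(t)\to A$ as $t\to\infty$ if and only if $\Delta_A(T)\to0$ as $T\to\infty$.
\item[(b)] $\limsup\rho(t)\le\limsup A(t)\le148\limsup\rho(t)$. In particular, $A(t)\to0$ if and only if $\rho(t)\to0$.
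\item[(c)] $\liminf A(t)>0$ if and only if $\liminf\rho(t)>0$.
\item[(d)] For all $T>0$ and $t\ge2T$,
\begin{multline*}
|A(t)-A|\le 1.1\cdot10^5\Big(\Delta_A(T)+\oF_1(T/2)+\oF_2(T/2)\Big)^{1/3}\\
+6\,e^{-(J(t)-J(T))/100}+\PP\{\tau>t/2\}\;.
\end{multline*}
\end{enumerate}
Statements (b) and (c) also hold for $1-A(t)$ and $1-\rho(t)$.
\end{theorem}

Condition (\ref{inf}) implies $J(t)\to\infty$. So whenever $A(t)\to A$, the bound in (d) tends to zero for a suitable choice of $T=T(t)$.

\begin{corollary}
Let the assumptions of Subsection 2.1 hold.
\begin{enumerate}
\item[(i)] If $\oF_1(t)/(\oF_1(t)+\oF_2(t))\to A$, then $A(t)\to A$.
\item[(ii)] Let $\oF_1(x)=\exp(-\int_0^x\lambda(s)\dd s)$ with $\lambda(s)\ge K/(1+s)$ for some $K>0$. Then $A(t)\to A$ if and only if $\rho(t)\to A$.
\item[(iii)] In the setting of (ii), suppose also that $\oF_1(s)\ge(1+s)^{-K'}$ for some $K'<1$, and that $\rho(t)=A+O(t^{-\beta})$ with $A>0$, $\beta>0$. Then there are $C,\alpha>0$ such that a new system satisfies $|A(t)-A|\le C(1+t)^{-\alpha}$.
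\end{enumerate}
\end{corollary}

The intensity bound in (ii) cannot be replaced by a tail bound. For each $K\in(0,1)$, Subsection \ref{last} gives a system with $\oF_1(s)+\oF_2(s)=O(s^{-K})$ and $\rho(t)\to1/2$ for which $A(t)$ has no limit.

Theorem \ref{T1} rests on the following form of the key renewal theorem.

\begin{theorem}\label{T2}
Let $F$ be any distribution on $(0,\infty)$ and let $h\in\mathscr H$.
\begin{enumerate}
\item[(a)] We have
\[
\sup_{x>0}\frac{H(x)}{m(x)}\le\sup_{t\ge0}U*h(t)\le148\,\sup_{x>0}\frac{H(x)}{m(x)}\;.
\]
If $\EE\,\theta=\infty$, the same holds with upper limits at infinity in place of suprema.
\item[(b)] Let $g=h_1-h_2$, where $h_1,h_2\in\mathscr H$ and $\|h_1+h_2\|\le M<\infty$. For $0<T\le t$,
\[
|U*g(t)|\le 55000\,M^{2/3}\delta_g(T)^{1/3}+740\,M e^{-(J(t)-J(T))/100}\;.
\]
\item[(c)] Let $\EE\,\theta=\infty$ and $0\le A<\infty$. Then $U*h(t)\to A$ if and only if $\delta_{h-A\oF}(T)\to0$ as $T\to\infty$.
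\end{enumerate}
\end{theorem}

The criterion also applies to systems with more than two states. Consider a semi-Markov process $Y(t)$ with finitely many states, whose jump chain is irreducible with stationary distribution $\pi$. Given the jump chain, the holding times are independent, positive and finite, with distributions determined by the corresponding transitions. Let $F_j$ be the distribution of a holding time in the state $j$, and put $f=\sum_j\pi_j\oF_j$.

\begin{theorem}\label{T3}
Suppose that some $F_j$ has infinite mean. Then, for any initial state, any state $i$ and any $A\in[0,1]$, we have $\PP\{Y(t)=i\}\to A$ if and only if
\[
\lim_{s\to\infty}\;\sup_{x>0}\;\frac{\left|\int_s^{s+x}\big(\pi_i\oF_i(r)-Af(r)\big)\dd r\right|}{\int_0^xf(r)\dd r}=0\;.
\]
\end{theorem}

\section{Proof}

\subsection{\emph{Properties of the renewal process}}
We use the standard relations
\begin{equation}\label{basic}
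U*\oF\equiv1,\qquad U(I)\le U(|I|),\qquad \ell(x)\le U(x)\le2\ell(x),
\end{equation}
where $I$ is an interval of length $|I|$. The last one is Erickson's inequality \cite{Er73}; it follows from Wald's identity for the steps truncated at $x$. Each atom of $U$ has mass at most $U(0)=1$. The first relation gives, for locally bounded measurable $g$,
\begin{equation}\label{inv}
\int_0^xg(s)\dd s=\int_0^x\oF(s)\;U*g(x-s)\dd s\;.
\end{equation}

Since $m$ is concave, $\ell$ is continuous and nondecreasing, $\ell(2x)\le2\ell(x)$, and $0\le\kappa\le1$. Also $\ell(x)\to\infty$, and $\ell'=\mu/m^2$ almost everywhere. Differentiation gives
\begin{equation}\label{dJ}
\mathrm{d}J=\oF\dd\ell=\kappa\dd\log\ell=(1-\kappa)\dd\log m\;.
\end{equation}
The function $J(x)-\kappa(x)=\EE[\ell(\theta);\,\theta\le x]$ is nondecreasing.

The integral $J(\infty)=\EE\,\ell(\theta)$ is of the kind used in \cite{Er73}. It diverges if $\EE\,\theta=\infty$. Indeed, for $x<y$ we have $\EE[\ell(\theta);\,\theta>x]\ge(m(y)-m(x))/m(y)$. Letting $y\to\infty$, we see that every tail of this integral is at least $1$.

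Let $B_t=t-\max\{S_n:S_n\le t\}$ be the age at time $t$, and put
\[
p_t(x)=\PP\{B_t<x\},\qquad W_t(x)=U\big((t-x,t]\big).
\]
Both functions are nondecreasing and left continuous in $x$. The measure $\mathrm{d}W_t$ gives mass $W_t(x)$ to $[0,x)$, and $U*f(t)=\int_{[0,t]}f\dd W_t$. We have
\begin{equation}\label{age}
p_t(x)=\int_{[0,x)}\oF\dd W_t=\EE\,W_t(\theta\wedge x),\qquad \EE\,W_t(\theta)=1\;.
\end{equation}

For $0\le x\le t$ let $\sigma=\min\{n:S_n>t-x\}$ and $Z=Z_{t,x}=t-S_\sigma$. Then $Z<x$ and $\PP\{Z\ge0\}=p_t(x)$. If a bounded function $f$ vanishes outside $[0,x)$, the strong Markov property gives
\begin{equation}\label{markov}
U*f(t)=\EE[U*f(Z);\,Z\ge0],\qquad |U*f(t)|\le p_t(x)\sup_{0\le z<x}|U*f(z)|\;.
\end{equation}
In particular,
\begin{equation}\label{Wup}
W_t(x)=\EE[U(Z);\,Z\ge0]\le2\ell(x)p_t(x)\;.
\end{equation}

\subsection{\emph{First entrance into an interval}}
The first lemma shows that the walk rarely enters $(t-x,t]$ very close to $t$, even if $F$ has large atoms.

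\begin{lemma}\label{L1}
For $0<x\le t$ and $u\ge0$,
\begin{equation}\label{land}
\PP\{Z\ge0,\;U(Z)\le u\}\le\frac{4u}{\ell(x)}\;.
\end{equation}
Consequently,
\begin{equation}\label{Wlow}
W_t(x)\ge\tfrac18\,\ell(x)\,p_t(x)^2\;.
\end{equation}
\end{lemma}

\begin{proof}
The set $\{r\ge0:U(r)\le u\}$ is empty or is an interval starting at $0$. So for (\ref{land}) it suffices to prove
\[
\PP\{0\le Z\le r\}\le4U(r)/\ell(x),\qquad r\ge0.
\]
Put $y=x/2$. For $r\ge y$ the right side exceeds $1$, so let $r<y$. Call a step \emph{long} if it exceeds $y$. If $0\le Z\le r$, then a long step ends in $I=[t-r,t]$. We may therefore assume $\oF(y)>0$.

Let $F_+$ and $F_-$ be the restrictions of $F$ to $(y,\infty)$ and $(0,y]$, and let $U_-=\sum_{n\ge0}F_-^{*n}$. The expected number of long steps ending in $I$ is $(U*F_+)(I)$. Let $V$ be the mean measure of the random set consisting of $0$ and the endpoints of the long steps. Decomposing at the last long step, we get $U=V*U_-$. Hence $U*F_+=Q*U_-$, where $Q=F_+*V$. The points of the random set are more than $y$ apart. Thus $Q$ gives mass at most $\oF(y)$ to every closed interval of length $y$.

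Let $G$ be the sum of the steps preceding the first long one, so that $\EE\,G=\mu(y)/\oF(y)$. The walk can visit $I-s$ before its first long step only if $s\le t$ and $G\ge t-r-s$. Therefore
\[
U_-(I-s)\le U(r)\,\PP\{G\ge t-r-s\}\,\one\{s\le t\}.
\]
Integrating with respect to $Q$, we obtain
\begin{align*}
(U*F_+)(I)&\le U(r)\,\EE\,Q([t-r-G,t])\le U(r)\,\oF(y)\Big(1+\frac{r+\EE\,G}{y}\Big)\\
&\le U(r)\Big(2\oF(y)+\frac{\mu(y)}y\Big)\le\frac{2U(r)}{\ell(y)}\le\frac{4U(r)}{\ell(x)}\;.
\end{align*}
This proves (\ref{land}). By (\ref{Wup}) and (\ref{land}), $W_t(x)\ge\int_0^\infty\big(p_t(x)-4u/\ell(x)\big)^+\dd u$, which is (\ref{Wlow}).
\end{proof}

\subsection{\emph{On the distribution of the age}}
On the scale given by $J$, the age is typically within a bounded distance of $t$. This is close in spirit to Kesten's theorem \cite{Ke} that a driftless subordinator of infinite activity misses each fixed positive point.

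\begin{lemma}\label{L2}
Let $D_t=J(t)-J(B_t)$. Then $\EE\,D_t\le36$ and $\EE\,e^{D_t/100}\le5$. In particular,
\begin{equation}\label{decay}
p_t(T)\le5\,e^{-(J(t)-J(T))/100},\qquad 0\le T\le t\;.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t_0$, and let $\Gamma$ and $\Phi$ be the suprema of the two expectations over $t\le t_0$. They are finite because $D_t\le J(t_0)$. Let $0<t\le t_0$. By (\ref{dJ}), (\ref{Wlow}) and (\ref{age}),
\[
\int_0^tp_t^2\dd J=\EE\int_0^{\theta\wedge t}p_t^2\dd\ell\le\EE\big[p_t(\theta\wedge t)^2\,\ell(\theta\wedge t)\big]\le8\,\EE\,W_t(\theta\wedge t)\le8\;.
\]
Put $x=\sup\{s\in[0,t]:p_t(s)\le1/2\}$. Then $p_t(x)\le1/2$, and $p_t>1/2$ on $(x,t]$. Hence
\[
\EE\big[J(t)-J(B_t\vee x)\big]=\int_x^tp_t\dd J\le16,\qquad J(t)-J(x)\le32\;.
\]

Let $Z=Z_{t,x}$. On $\{Z\ge0\}$ put $R=\log(\ell(x)/\ell(Z))$. By (\ref{dJ}), $J(x)-J(Z)\le R$. By (\ref{land}) and (\ref{basic}),
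\[
\PP\{Z\ge0,\;R\ge v\}\le\min(1/2,\;8e^{-v})\;;
\]
if $x=0$, this event is empty. It follows that
\[
\EE[R;\,Z\ge0]\le\int_0^{1/2}\log\frac8u\dd u<2,\qquad
\EE[e^{R/100};\,Z\ge0]\le\int_0^{1/2}\Big(\frac8u\Big)^{1/100}\dd u<0.52\;.
\]
Now
\[
D_t\le J(t)-J(B_t\vee x)+\one\{Z\ge0\}\big(R+J(Z)-J(B_t)\big).
\]
Given $Z=z\ge0$, the difference $J(Z)-J(B_t)$ is distributed as $D_z$. Therefore $\Gamma\le18+\Gamma/2$ and $\Phi\le e^{0.32}(1+0.52\,\Phi)$. These give $\Gamma\le36$ and $\Phi\le5$. Markov's inequality gives (\ref{decay}).
\end{proof}

From (\ref{Wup}) and (\ref{decay}) we recover the classical fact that
\begin{equation}\label{null}
W_t(x)\to0\quad(t\to\infty)\quad\text{for each fixed $x$, if }\ \EE\,\theta=\infty\;.
\end{equation}

\subsection{\emph{Monotone functions: proof of Theorem \ref{T2}(a)}}

\begin{lemma}\label{L3}
If $h\in\mathscr H$, $\|h\|\le1$ and $0\le a\le t$, then
\[
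\ell(t)h(t)+\int_{(a,t]}\ell\dd(-h)\le2+2\big(J(t)-J(a)\big)\;.
\]
\end{lemma}

\begin{proof}
The left side equals $\ell(a)h(a)+\int_a^th\dd\ell$. On $(0,\infty)$ we have $\ell h\le H/m\le1$, and $h(0)\le1$ by right continuity. Recall that $\mu$ is nondecreasing and $\mu\le m$. For $a>0$, integration by parts gives
\[
\int_a^th\dd\ell=\int_a^t\frac{\mu}{m^2}\dd H\le\frac{H(t)\mu(t)}{m(t)^2}+2\int_a^t\frac{H\mu\oF}{m^3}\dd s\le1+2\int_a^t\oF\dd\ell\;.
\]
The case $a=0$ follows by letting $a\downarrow0$.
\end{proof}

Let $\|h\|\le1$. By Fubini's theorem, (\ref{Wup}) and Lemmas \ref{L3} and \ref{L2},
\begin{align*}
U*h(t)&=h(t)U(t)+\int_{(0,t]}W_t\dd(-h)\\
&\le2\,\EE\Big[\ell(t)h(t)+\int_{(B_t,t]}\ell\dd(-h)\Big]\le4+4\,\EE\,D_t\le148\;.
\end{align*}
This proves the upper bound. The lower bound holds because, by (\ref{inv}), $H(x)/m(x)$ is a weighted average of $U*h$ over $[0,x]$.

Now let $\EE\,\theta=\infty$. The function $U*h$ is locally bounded. In the average just mentioned, a fixed interval $[0,T]$ has weight at most $T/m(x)\to0$. Hence
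\begin{equation}\label{sandwich}
\liminf U*h\le\liminf H/m\le\limsup H/m\le\limsup U*h\;.
\end{equation}
Suppose that $H\le Mm$ on $[x_0,\infty)$, where $M>0$. Then $h\le M/\ell$ there, so $h(x)\to0$. The function $h_0=\min(h,M/\ell(x_0))$ satisfies $\|h_0\|\le M$. The difference $h-h_0$ is bounded and has compact support, so $U*(h-h_0)(t)\to0$ by (\ref{null}). Thus $\limsup U*h\le148M$, and Theorem \ref{T2}(a) is proved.

\subsection{\emph{Approximation by a polygon}}
Put
\[
\varepsilon(x)=\frac1x\,\EE\big[(\theta\wedge x)\,\ell(\theta\wedge x)\big].
\]
Where $\varepsilon$ is small, $W_t$ is close to $\ell p_t$. We prove this by averaging over the time origin, a device which Lorden \cite{Lo} used for his inequality.

\begin{lemma}\label{L4}
For $0<x\le t$ we have $\;|W_t(x)/\ell(x)-p_t(x)|\le2\varepsilon(x)$.
\end{lemma}

\begin{proof}
Write $W=W_t$, $u=\theta\wedge x$ and $v=\theta\vee x$. For $0\le r\le x$, (\ref{age}) gives $\EE[W(\theta+r)-W(r)]=\EE\,W_{t-r}(\theta)=1=\EE\,W(\theta)$. The integral $\int_0^x[W(y+r)-W(r)]\dd r$ is symmetric in $x$ and $y$. Therefore
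\[
x\,\EE\,W(\theta)=\EE\int_0^u[W(v+r)-W(r)]\dd r\;.
\]
In each of the cases $\theta\le x$ and $\theta>x$ we have $uW(x)-xW(u)=uW(v)-xW(\theta)$. Taking expectations, we get
\[
m(x)W(x)-x\,p_t(x)=\EE\int_0^u\Big(W(r)-\big[W(v+r)-W(v)\big]\Big)\dd r\;.
\]
Both $W(r)$ and $W(v+r)-W(v)$ lie in $[0,2\ell(u)]$. Dividing by $x$ completes the proof.
\end{proof}

The next lemma is the main step. We split the range into a part where $\ell$ changes by a bounded factor and a part where $m$ does. Such splittings of a concave function are familiar from interpolation theory \cite{BK}.

\begin{lemma}\label{L5}
Let $g=h_1-h_2$, where $h_1,h_2\in\mathscr H$ and $\|h_1+h_2\|\le1$. If $0<T\le a\le t$ and $J(t)-J(a)\le1/4$, then
\[
\Big|\int_{[a,t]}g\dd W_t\Big|\le378\,\delta_g(T)^{1/3}\;.
\]
\end{lemma}

\begin{proof}
Write $W=W_t$, $h=h_1+h_2$ and $\delta=\delta_g(T)$. We have $\delta\le1$, because $|\int_Ig|\le H(|I|)\le m(|I|)$ for every interval $I$. Since $m(x)\le x$ and $g$ is right continuous, $|g|\le\delta$ on $[T,\infty)$. This settles the case $a=t$, so let $a<t$.

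\smallskip
\emph{Step 1. The cost of a polygon.} Take nodes $a=s_0<\dots<s_n=t$. Form a new measure on $[a,t]$ from $\mathrm{d}W$ by keeping the atoms at the nodes and spreading the mass of each $(s_{i-1},s_i)$ uniformly over that interval. Let $\widehat W(x)$ be $W(a)$ plus the new mass of $[a,x)$. On the cell $(s_{i-1},s_i]$, the function $\widehat W$ is the chord from $W(s_{i-1}+)$ to $W(s_i)$.

By (\ref{basic}), its slope on a cell of length $x$ is at most $2/m(x)$. So each open cell contributes at most $2\delta$ to $|\int g\dd\widehat W|$, and each node contributes at most $\delta$. Further,
\[
\int_{[a,t]}g\dd(W-\widehat W)=-\int_{(a,t]}(W-\widehat W)\dd g,
\]
and $\int_{(a,t]}\ell\dd(-h)\le5/2$ by Lemma \ref{L3}. Thus, if $|W-\widehat W|\le\gamma\ell$ on $(a,t]$, then
\begin{equation}\label{cost}
\Big|\int_{[a,t]}g\dd W\Big|\le(3n+1)\delta+\tfrac52\gamma\;.
\end{equation}
For each integer $k\ge1$ we shall find at most $96k^2$ nodes for which $\gamma=18/k$ works.

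\smallskip
\emph{Step 2. Short intervals.} We say that a nondecreasing left continuous function $\varphi$ passes the level $v$ at the point $\sup\{x:\varphi(x)\le v\}$. Call $[a',b']\subset[a,t]$ \emph{short} if $\ell(b')\le2\ell(a')$. On a short interval $0\le W\le4\ell(a')$. To \emph{cut} it means to take as nodes its endpoints and those of its points at which $W$ passes the levels $j\ell(a')/k$, $1\le j<4k$. This uses at most $4k+1$ nodes. Afterwards $W$ oscillates by at most $\ell(a')/k$ on each cell inside the interval. Hence $|W-\widehat W|\le\ell/k$ on these cells, and this remains true if further nodes are added.

\smallskip
\emph{Step 3. Choice of the nodes.} Let $c=\inf\{x\in[a,t]:\kappa(x)\le1/2\}$, with $c=t$ if the set is empty. By (\ref{dJ}), $\log(\ell(c)/\ell(a))\le1/2$. So $[a,c]$ is short, and we cut it. If $c=t$, no more nodes are needed.

Suppose $c<t$. Then $\kappa(c)\le1/2$ by right continuity. Since $J-\kappa$ is nondecreasing, $\kappa\le3/4$ on $[c,t]$. Now (\ref{dJ}) gives $\log(m(t)/m(c))\le1$, and so
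\begin{equation}\label{three}
m(t)\le3m(c)\;.
\end{equation}
Put $c_j=2^jc$ and $I_j=[c_j,2c_j]\cap[c,t]$ for those $j\ge0$ with $c_j<t$. These intervals are short. With $Y=\theta\wedge t$ and $\phi(y)=y\ell(y)$ we have
\[
\sum_j\sup_{I_j}\varepsilon\le\EE\sum_{j\ge0}\frac{\phi(Y\wedge2c_j)}{c_j}\;.
\]
If $Y\le c$, the inner sum is at most $2Y\ell(c)/c=2Y/m(c)$. If $Y>c$, let $u$ be the number of the form $2^jc$ in $(Y/2,Y]$. Then the inner sum is at most
\[
\frac1{m(c)}\Big(\sum_{c_j<u}4c_j+\sum_{c_j\ge u}\frac{Y^2}{c_j}\Big)\le\frac{4u+2Y^2/u}{m(c)}\le\frac{6Y}{m(c)}\;.
\]
By (\ref{three}), $\sum_j\sup_{I_j}\varepsilon\le18$. So $\sup_{I_j}\varepsilon>1/k$ for at most $18k$ indices $j$, and we cut these intervals. Finally, add the node $t$ and the points of $[c,t]$ at which $p_t$ or $1-m(c)/m$ passes one of the levels $j/k$, $1\le j<k$. The total number of nodes is at most
\[
(18k+1)(4k+1)+2k-1\le96k^2\;.
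\]

\emph{Step 4. The remaining cells.} Consider a cell not contained in any interval that was cut. On it $\varepsilon\le1/k$, and the product $p_t(x)\,m(c)/m(x)$ oscillates by at most $2/k$. By Lemma \ref{L4}, this product differs by at most $2/k$ from $m(c)W(x)/x$. Hence, for some $v$,
\[
\frac{vx}{m(c)}\le W(x)\le\frac{(v+6/k)\,x}{m(c)}
\]
throughout the cell. The chord $\widehat W$ lies between the same two lines. By (\ref{three}), $|W(x)-\widehat W(x)|\le6x/(k\,m(c))\le18\ell(x)/k$.

The right side of (\ref{cost}) is therefore at most $288k^2\delta+45/k$. Take $k=\lfloor\delta^{-1/3}\rfloor$ if $\delta>0$, and let $k\to\infty$ if $\delta=0$.
\end{proof}

\subsection{\emph{Proof of Theorem \ref{T2}(b) and (c)}}

\subsubsection{The estimate.}
By homogeneity we may take $M=1$. Choose points $t=x_0\ge x_1\ge\dots\ge x_n=T$, $n\ge1$, such that $J(x_i)=J(t)-i/4$ for $i<n$ and $J(x_{n-1})-J(T)\le1/4$. Split $[T,t]$ into $[x_1,t]$ and the blocks $[x_{i+1},x_i)$, $1\le i<n$.

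Lemma \ref{L5} applies directly to $[x_1,t]$. For the $i$-th block we use (\ref{markov}) with $x=x_i$, and then Lemma \ref{L5} at each time $z\in[x_{i+1},x_i)$. This bounds the contribution of the block by $378\,\delta_g(T)^{1/3}p_t(x_i)$. By Lemma \ref{L2},
\[
\sum_{1\le i<n}p_t(x_i)\le\sum_{i\ge1}\PP\{D_t\ge i/4\}\le4\,\EE\,D_t\le144\;.
\]
Since $378\cdot145<55000$, we obtain, for general $M$,
\begin{equation}\label{far}
\Big|\int_{[T,t]}g\dd W_t\Big|\le55000\,M^{2/3}\delta_g(T)^{1/3}\;.
\end{equation}
By (\ref{markov}) and part (a), the integral over $[0,T)$ is at most $148M\,p_t(T)$ in absolute value. Together with (\ref{decay}), this proves (b).

\subsubsection{Sufficiency.}
Let $\EE\,\theta=\infty$ and $g=h-A\oF$, so that $U*g=U*h-A$. Suppose $\delta_g(T)\to0$. For large $T$ we have $H(T+x)\le H(T)+(A+1)m(x)$ for all $x>0$. Also $H/m\le h(0)\ell$. Hence $\|h\|<\infty$, and (b) applies with $h_1=h$, $h_2=A\oF$. Let $t\to\infty$ and then $T\to\infty$. Since $J(t)\to\infty$, we get $U*g(t)\to0$.

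\subsubsection{Necessity.}
Suppose that $w=U*g$ tends to zero. Then $w$ is bounded, so $\|h\|<\infty$ by (a), and $g(s)\to0$. For $0<x\le t$, formula (\ref{inv}) gives
\[
\int_{t-x}^tg(s)\dd s=\int_0^tk_x(s)\,w(t-s)\dd s,\qquad k_x(s)=\oF(s)-\oF(s-x)\one\{s\ge x\}.
\]
Here $|k_x|\le1$ and $\int_0^\infty|k_x|=2m(x)$. So, for every $b>0$,
\[
\frac1{m(x)}\Big|\int_{t-x}^tg(s)\dd s\Big|\le2\sup_{s\ge b}|w(s)|+\frac{b\,\sup|w|}{m(x)}\;.
\]
Choosing first $b$ and then $x_0$, we make the right side arbitrarily small for all $x\ge x_0$. For an interval of length $x\le x_0$ lying in $[T,\infty)$, the left side is at most $\ell(x_0)\sup_{s\ge T}|g(s)|$, which tends to zero as $T\to\infty$. Thus $\delta_g(T)\to0$, and Theorem \ref{T2} is proved.

\subsection{\emph{From a cycle to its periods}}
Here we prove Theorem \ref{T3} and parts (a), (b) and (d) of Theorem \ref{T1}. The repairable system is the semi-Markov process with two alternating states, and $i$ is then the working state.

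Let $\theta=\zeta_1+\dots+\zeta_N$ be the time between two successive visits of the jump chain to $i$, where the $\zeta_k$ are the holding times. Then $\EE\,\theta=\infty$ and $\EE\,N^2<\infty$. If a holding time in $i$ begins at time $0$, the probability of being in $i$ at time $t$ is
\[
A_0(t)=U*\oF_i(t)=\EE\,W_t(\zeta_1)\;.
\]

\subsubsection{The initial state.}
For fixed $r>0$, (\ref{null}) and dominated convergence give
\[
A_0(t+r)-A_0(t)=U\big((t,t+r]\big)-\EE\,U\big((t-\zeta_1,t-\zeta_1+r]\big)\to0\;.
\]
For an arbitrary initial state, let $\tau$ be the first moment at which a holding time in $i$ begins. The probability of being in $i$ at time $t$ differs from $\EE[A_0(t-\tau);\,\tau\le t]$ by at most $\PP\{\tau>t\}$. Hence it equals $A_0(t)+o(1)$. It therefore suffices to prove all the limit statements for $A_0$.

\subsubsection{Comparison of the tails.}
Put
\[
\Sigma(s)=\EE\sum_{k=1}^N\one\{\zeta_k>s\}=\frac{f(s)}{\pi_i}\;.
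\]
Every possible transition occurs in a cycle with positive probability. So the truncated mean of a holding time, given its transition, is at most $Cm(x)$ for some constant $C$. It follows that
\begin{equation}\label{compar}
m(x)\le\int_0^x\Sigma(s)\dd s\le C\,m(x)\,\EE\,N\;.
\end{equation}

Fix $s,x>0$ and let $\psi(y)=(y-s)^+\wedge x$. Then
\[
\int_s^{s+x}(\oF-\Sigma)\dd r=\EE\Big[\psi(\theta)-\sum_k\psi(\zeta_k)\Big].
\]
Let $\zeta_l$ be a largest holding time of the cycle. Both $\psi(\theta)-\psi(\zeta_l)$ and $\sum_{k\ne l}\psi(\zeta_k)$ lie between $0$ and $\sum_{k\ne l}(\zeta_k\wedge x)$, and both vanish unless $\zeta_l>s/N$. Hence
\begin{equation}\label{pairs}
\Big|\int_s^{s+x}(\oF-\Sigma)\dd r\Big|\le\EE\sum_{l=1}^N\sum_{k\ne l}(\zeta_k\wedge x)\,\one\{\zeta_l>s/N\}\;.
\end{equation}
Conditioning on the jump chain bounds the right side by $Cm(x)\,\EE[N^2\,\overline G(s/N)]$, where $\overline G$ is the maximum of the finitely many conditional tails. By dominated convergence,
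\begin{equation}\label{equiv}
\delta_{\oF-\Sigma}(T)\to0\qquad(T\to\infty).
\end{equation}
Theorem \ref{T2}(c) now shows that $A_0(t)\to A$ if and only if $\delta_{\oF_i-A\Sigma}(T)\to0$. In view of (\ref{compar}), this proves Theorem \ref{T3} and Theorem \ref{T1}(a).

\subsubsection{Parts (b) and (d) of Theorem \ref{T1}.}
For the repairable system $N=2$, $\Sigma=\oF_1+\oF_2$, and $m\le\tm\le2m$. Since $m(x)\to\infty$, (\ref{equiv}) implies $\tm(x)/m(x)\to1$. So (b) is Theorem \ref{T2}(a) with $h=\oF_1$.

For (d), take $g=\oF_1-A\oF$ and $M=2$. By (\ref{pairs}),
\[
\delta_g(T)\le2\Delta_A(T)+\oF_1(T/2)+\oF_2(T/2)\;.
\]
Since $|g|\le\oF$, we have $|\int_{[0,T)}g\dd W_s|\le p_s(T)$. If $s\ge t/2\ge T$, then $J(s)\ge J(t)-\log2$ by (\ref{dJ}). Thus (\ref{far}) and (\ref{decay}) bound $|A_0(s)-A|$ by the first two terms in (d). Finally,
\[
|A(t)-A|\le\sup_{s\ge t/2}|A_0(s)-A|+\PP\{\tau>t/2\}\;.
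\]

\subsection{\emph{A lower bound: proof of Theorem \ref{T1}(c)}}
We need an analogue of Bloomfield's inequality for renewal sequences and $p$-functions \cite{Bl}.

\begin{lemma}\label{L6}
Let $\gamma>0$. If $0<y\le t$ and $\mu(y)\ge\gamma\,m(t)$, then $p_t(y)\ge\exp(-2e^{2/\gamma}/\gamma)$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be the probability that the walk exceeds the level $y$ using only steps of size at most $y$. Then $\vartheta=\EE\,F(y)^\nu$, where $\nu$ is the passage index for the walk whose steps are conditioned to be at most $y$. By (\ref{basic}) for that walk, $\EE\,\nu\le2yF(y)/\mu(y)$. Jensen's inequality and the bound $u\log u\ge u-1$ give
\[
\vartheta\ge\exp\big(-2y\oF(y)/\mu(y)\big)\ge e^{-2/\gamma}\;.
\]

Put $q_j=\inf\{p_r(y):0\le r<jy\}$, so that $q_1=1$. For all $r\ge0$ we have $p_r(y)\ge p_r(jy)\,q_j$. This follows from (\ref{markov}) if $r\ge jy$, and from the definition otherwise. If $jy\le r<(j+1)y$, then $p_r(jy)\ge\vartheta$. Hence $q_{j+1}\ge\vartheta q_j>0$.

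For $r<ny$, splitting according to the value of $B_r$ gives
\[
1\le p_r(y)+\sum_{j=1}^{n-1}\oF(jy)\,U(y)\,p_r\big((j+1)y\big)\le p_r(y)\Big(1+\frac{U(y)}{\vartheta}\sum_{j=1}^{n-1}\frac{\oF(jy)}{q_j}\Big).
\]
So $1/q_n$ is at most the last bracket. Take $n=\lfloor t/y\rfloor+1$. The discrete Gronwall inequality yields
\[
\frac1{p_t(y)}\le\frac1{q_n}\le\exp\Big(\frac{U(y)}\vartheta\sum_{j=1}^{n-1}\oF(jy)\Big)\le\exp\Big(\frac{2m(t)}{\vartheta\,m(y)}\Big)\le\exp\Big(\frac2{\vartheta\gamma}\Big).\qedhere
\]
\end{proof}

By (\ref{sandwich}), $\liminf A(t)\le\liminf\rho(t)$. Conversely, suppose that $m_1(t)\ge c\,m(t)$ for all large $t$, where $c>0$. Put $Y=\xi\wedge t$, and let $y=y(t)\in(0,t]$ be a median of the size-biased distribution of $Y$:
\[
\EE[Y;\,Y\le y]\ge m_1(t)/2,\qquad \EE[Y;\,Y\ge y]\ge m_1(t)/2\;.
\]
The first inequality shows that $y\to\infty$. The second, together with (\ref{Wlow}), gives
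\[
A_0(t)\ge\EE[W_t(Y);\,Y\ge y]\ge\frac{p_t(y)^2}{8\,m(t)}\,\EE[Y;\,Y\ge y]\ge\frac{c}{16}\,p_t(y)^2\;.
\]
Fix $b>0$ with $F_2(b)\ge1/2$. Then $p_t(y+b)-p_t(y)\le\oF(y)U(b)\to0$. If $y+b>t$, then $p_t(y+b)=1$. Otherwise $y<t$, and
\[
\mu(y+b)\ge\EE[\xi;\,\xi\le y,\;\eta\le b]\ge m_1(t)/4\ge c\,m(t)/4\;.
\]
Lemma \ref{L6} then bounds $p_t(y+b)$ from below by a positive constant. Thus $\liminf A_0(t)>0$, which proves (c).

The statements for $1-A(t)$ follow by exchanging the two states. Theorem \ref{T1} is proved.

\subsection{\emph{Completion of the proof}}\label{last}

\subsubsection{The corollary.}
Put $g=(1-A)\oF_1-A\oF_2$. In case (i), $g=o(\oF_1+\oF_2)$. The integral of $\oF_1+\oF_2$ over an interval of length $x$ is at most $\tm(x)$. Hence $\Delta_A(T)\to0$.

In case (ii), necessity follows from (\ref{sandwich}), and sufficiency for $A=0$ from Theorem \ref{T1}(b). Let $\rho(t)\to A>0$. We may assume $K<1$. The function $(1+s)^K\oF_1(s)$ is nonincreasing, so
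\[
m_1(s)\ge\oF_1(s)(1+s)^K\int_0^s(1+r)^{-K}\dd r\;.
\]
Thus $s\oF_1(s)/m_1(s)\le1-K/2$ for large $s$, and $s^{1-K/2}/m_1(s)$ is eventually nondecreasing. Below, $C$ denotes constants depending on the distributions. On $[1,\infty)$ we have $m_1\le m\le\tm\le Cm_1$. Therefore
\begin{equation}\label{growth}
\ell(x)/\ell(s)\le C(x/s)^{K/2},\qquad 1\le x\le s\;.
\end{equation}

Put $\omega(T)=\sup_{s\ge T}|\rho(s)-A|$, and note that $\int_0^sg=(\rho(s)-A)\tm(s)$. Let $s\ge T\ge1$ and $1/T\le u\le1$. If $x\ge us$, concavity of $\tm$ gives
\[
\Big|\int_s^{s+x}g(r)\dd r\Big|\le2\omega(T)\,\tm(s+x)\le\frac{4\omega(T)}u\,\tm(x)\;.
\]
If $x<us$, the same quantity is at most $x\oF(s)\le\tm(x)\ell(us)/\ell(s)$. Consequently,
\begin{equation}\label{Dbound}
\Delta_A(T)\le4\omega(T)/u+Cu^{K/2}\;.
\end{equation}
Letting $T\to\infty$ and then $u\to0$ proves (ii).

In case (iii), use (\ref{growth}) to choose $L>1$ with $\ell(Lx)\ge2\ell(x)$ for all $x\ge1$. By (\ref{dJ}) and concavity of $m$,
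\[
J(Lx)-J(x)\ge\frac{\kappa(Lx)}2\ge\frac1{2L}\log\frac{m(L^2x)}{m(Lx)}\;.
\]
Sum over $x=1,L,L^2,\dots$ and use $m(t)\ge t(1+t)^{-K'}$. This gives $J(t)\ge2\gamma\log t-C$ for some $\gamma\in(0,1)$. On the other hand, $J(T)\le1+\log\ell(T)\le C+\log T$ for $T\ge1$. Also $\oF_j(s)\le1/\ell(s)\le Cs^{-K/2}$ for $s\ge1$. Take $T=t^\gamma$, and take $u=T^{-\min(\beta,1)/2}$ in (\ref{Dbound}). For a new system, every term in Theorem \ref{T1}(d) is then at most a constant times a negative power of $t$. This proves (iii).

\subsubsection{The example.}
Let $0<K<1$. For $n\ge1$ put $a_n=2^{n^2}$, $b_n=a_n/n$ and $q_n=c\,a_n^{-K}$, where $c$ is chosen so that $\sum q_n=1$. Let
\[
\PP\{\xi=a_n\}=\PP\{\eta=a_n+b_n\}=q_n\;.
\]
Both tails are $O(s^{-K})$ and both means are infinite. For every $n$ we have $m_1\le m_2\le(1+1/n)m_1+2a_n$, so $\rho(t)\to1/2$. By (\ref{sandwich}), the only possible limit of $A(t)$ is $1/2$. However, $\oF_2-\oF_1=q_n$ on $[a_n,a_n+b_n)$, while
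\[
\tm(b_n)\le3\sum_{j<n}q_ja_j+2b_n\sum_{j\ge n}q_j=(2+o(1))\,q_nb_n\;.
\]
Hence $\Delta_{1/2}(T)\ge1/4$ for all $T$. By Theorem \ref{T1}(a), $A(t)$ has no limit.

\medskip
\textbf{Remark.} The numerical constants are rough, and the exponent $1/3$ is not claimed to be optimal. When $\EE\,\theta<\infty$ the function $J$ is bounded, so Theorem \ref{T2}(b) gives no rate of convergence in the setting of \cite{VZ}.

\end{document}
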